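# On the Price of Edge Independence in Graph Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a graph generative model gain by correlating its edges? We show that every distribution on $n$-vertex graphs can be replaced by a mixture of edge independent models whose components have, on average, *exactly the same entropy*. Samples keep their degrees and cuts approximately. At any fixed accuracy, they also keep the counts of all motifs simultaneously, up to the effect of adding $O(\log n)$ universal vertices. In particular, triangle counts and clustering survive whenever the average edge lies in $\omega(\log n)$ triangles. This extends the known overlap–triangle trade-off to arbitrary models, and gives a large deviation principle for every inhomogeneous random graph. We also identify where dependence does help. In networks of subpolynomial degree, an edge lying in $t\ge1$ triangles costs an edge independent model at most about $\frac{2}{t+2}\log n$ nats, and this constant is exact.

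## 1 Introduction

We compare arbitrary distributions over graphs with the simplest ones. Throughout, matrices are symmetric and $n\times n$, with entries in $[0,1]$ and zero diagonal. Graphs are identified with their adjacency matrices, and logarithms are natural.

**Definition 1 (Edge Independent Model).** In $\mathcal G(P)$, each pair $e$ is an edge with probability $P_e$, independently of all other pairs.

For a model $\mu$, let $V(\mu)$ be its expected number of edges. Its *overlap* $Ov(\mu)$ is the expected number of edges shared by two independent samples, divided by $V(\mu)$. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [1] proved that an edge independent model has at most $\frac{\sqrt2}{3}(Ov\cdot V)^{3/2}$ triangles in expectation. They asked for limitations on dependent models such as GraphRNN [5], and for an account of which correlations let a model be both diverse and realistic.

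As they observed, overlap is hard to interpret for dependent models: randomly relabeling one memorized graph already minimizes it. We therefore measure diversity by the Shannon entropy $H(\mu)$. Relabeling contributes at most $\log n!$ nats, and mixing $k$ memorized graphs contributes at most $\log k$. Our question is:

> *If a model with arbitrary edge dependence generates graphs with a given structure, how much entropy must an edge independent model give up to generate the same structure?*

### 1.1 Decoupling Arbitrary Models

In a wide range, the answer is none. It suffices to run the dependent model once and keep the probabilities that it used.

**Definition 2 (Decoupling).** Fix an order on the vertex pairs and draw $G\sim\mu$. Let $P_e$ be the conditional probability that $e$ is an edge, given the entries of $G$ that precede $e$. We call the random matrix $P$ the *decoupling* of $\mu$.

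An edge-by-edge autoregressive generator computes $P$ while it samples. To state our guarantee, fix $\epsilon\in[1/n,1]$ and set
$$L=\lceil 32\epsilon^{-2}\log n\rceil .$$
Write $X(S,T)=\sum_{i\in S,j\in T}X_{ij}$ and $\langle S\rangle=\min\{|S|,\,n-|S|+1\}$.

**Definition 3 (Closeness).** Matrices $X,Y$ are *$\delta$-close* if, for all nonempty $S,T\subseteq[n]$,
$$e^{-\delta}\le\frac{X(S,T)+L(\langle S\rangle+\langle T\rangle)}{Y(S,T)+L(\langle S\rangle+\langle T\rangle)}\le e^{\delta}.$$

Closeness obeys the triangle inequality. Taking $S=\{i\}$ and $T=[n]$ shows that $\epsilon$-close graphs have the same degrees $d_i$ up to $O(\epsilon d_i+\epsilon^{-1}\log n)$. Taking $T=[n]\setminus S$ controls every cut, with additive error proportional to its smaller side.

For a motif $F$ with $v(F)$ vertices and $e(F)$ edges, let
$$\hom(F,X)=\sum_{\phi:V(F)\to[n]}\ \prod_{uv\in E(F)}X_{\phi(u)\phi(v)}.$$
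Let $X^+$ be $X$ with $L$ additional *hubs*, each joined with weight $1$ to every vertex, including itself. Then
$$\hom(F,X^+)=\sum_{U\subseteq V(F)}L^{|U|}\hom(F-U,X).\tag{1}$$

**Theorem 1 (Main Result – Decoupling).** *Let $\mu$ be any distribution over graphs on $[n]$. Draw $G\sim\mu$, let $P$ be the decoupling, and draw $G'\sim\mathcal G(P)$.*

1. *We have $\mathbb E P=\mathbb E G$ and $\mathbb E\,H(\mathcal G(P))=H(\mu)$. For every matrix $Q$,*
$$\mathbb E\,\mathrm{KL}(\mathcal G(P)\,\|\,\mathcal G(Q))=\mathrm{KL}(\mu\,\|\,\mathcal G(Q)).$$
2. *With probability at least $1-2n^{-10}$, $P$ is $\epsilon$-close to both $G$ and $G'$.*
3. *On that event, for all graphs $F$ simultaneously,*
$$e^{-2\epsilon\, e(F)}\le\frac{\hom(F,G'^+)}{\hom(F,G^+)}\le e^{2\epsilon\, e(F)}.$$

There is no assumption on density, degrees, symmetry or the form of dependence. Entropy is counted *inside* each $\mathcal G(P)$, so the trivial choice $P=G$ would score zero. By (1), the hubs are negligible when deleting any $a\ge1$ vertices of $F$ shrinks its count by much more than $L^a$.

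A single edge independent model is also enough.

**Corollary 2 (Optimality of Edge Independence).** *For every $\mu$, some matrix $P$ is $\epsilon$-close to a graph in the support of $\mu$ and has $H(\mathcal G(P))\ge H(\mu)-n^{-8}$.*

For example, suppose that every sample of some generator is $\delta$-close to a training network. Then one edge independent model has at least the same entropy, up to $n^{-8}$, and its samples are $(\delta+2\epsilon)$-close to that network with high probability.

### 1.2 Consequences and Limits

If the average edge lies in $\Omega(\epsilon^{-2}\log n)$ triangles, decoupling preserves the triangle sequence and the clustering coefficient to relative error $O(\epsilon)$ (Theorem 6). The bound of [1] extends to all models, once we add to $Ov\cdot V$ half the total correlation of the edges (Theorem 7). We also obtain a large deviation principle for arbitrary events under arbitrary edge independent models (Theorem 8).

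Dependence does help when a motif vertex has few substitutes. For maximum degree $n^{o(1)}$, we determine the worst-case price of matching triangles exactly, with no logarithmic slack (Theorems 10 and 12). At polynomial degrees, vertex copying shows that our density threshold has the optimal exponent (Theorem 13).

### 1.3 Related Work

**Dependent generative models.** The authors of [1] later proved overlap bounds for node independent and fully dependent models [2]. Bu et al. [3] and Jamadandi et al. [4] introduce dependence in order to raise triangle counts. These works separate dependent models from independent ones, or build new ones. We show that independent models can simulate dependent ones.

**Mean-field approximation.** Approximating a distribution by product measures is central to nonlinear large deviations [6, 7, 9]. Eldan and Gross [8] show that exponential random graphs resemble mixtures of block models. These results have additive errors, and concern dense graphs or Gibbs measures whose gradients have low complexity.

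Cook, Dembo and Pham [10] treat general events using scale-sensitive cut norms, which are related to Definition 3. For cliques of degree $r$, their method needs edge density $p\gg n^{-1/(r+1)}$, and they anticipate an improvement to $n^{-1/r}$. We reach $np^r\gg\log n$. Wider ranges are known for individual upper tails [11, 12] and lower tails [13].

**Borrowed ideas.** The pair $(G,G')$ is a decoupled tangent sequence [14], and we use a standard exponential supermartingale [15]. Conditional edge probabilities are also central to the work of Kozma and Samotij [13], and Dwork et al. [16] study edge forecasts that pass statistical tests. Replacing the edges of a motif one at a time is the classical counting argument [17]. The encoding in Theorem 10 adapts a random-order argument of van der Hoorn, Lippner and Mossel [18].

Our key observation is that a union bound over *tests* can replace the usual covering of the space of *graphs*. This costs no entropy, and it works at every scale at once.

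## 2 Decoupling Results for Arbitrary Models

All of our positive results rest on the following lemma.

**Lemma 3.** *Reveal the entries of a random graph $G$ in order, possibly after some initial information. Let $P_e$ be the conditional probability that $G_e=1$, given everything revealed before $e$. Then $G$ and $P$ are $\epsilon$-close with probability at least $1-n^{-10}$. The same holds if, for a fixed $\eta$, every entry $P_e\ge\eta$ is replaced by $G_e$.*

*Proof.* Fix $S,T$ and set
$$c_{ij}=\tfrac12\big(\mathbf 1[i\in S,j\in T]+\mathbf 1[j\in S,i\in T]\big)\in[0,1].$$
Let $a=\sum_ec_eG_e=G(S,T)/2$ and $b=\sum_ec_eP_e=P(S,T)/2$. For real $\theta$, convexity gives
$$\mathbb E[e^{\theta c_eG_e}\mid\text{past}]=1+P_e(e^{\theta c_e}-1)\le\exp\big((e^\theta-1)c_eP_e\big).$$
So the factor $\exp(\theta c_eG_e-(e^\theta-1)c_eP_e)$ has conditional expectation at most $1$. Whether $P_e$ is replaced by $G_e$ depends only on the past. If it is, the factor is at most $1$ pointwise, since $\theta\le e^\theta-1$. Multiplying the factors,
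$$\mathbb E\exp\big(\theta a-(e^\theta-1)b\big)\le1.$$

Put $w=\langle S\rangle+\langle T\rangle$ and $x=8w\log n$. Apply Markov's inequality with $\theta=\pm\epsilon$. Except with probability $2e^{-x}$,
$$a\le\frac{(e^\epsilon-1)b+x}{\epsilon}\le e^\epsilon b+\frac x\epsilon,\qquad b\le\frac{\epsilon a+x}{1-e^{-\epsilon}}\le e^\epsilon a+\frac{e^\epsilon x}{\epsilon}.$$
Since $1-e^{-\epsilon}\ge\epsilon/2$, our choice of $L$ gives $2e^\epsilon x/\epsilon\le(e^\epsilon-1)Lw$. Both inequalities of Definition 3 follow for this $S,T$.

At most $2n^s$ sets have $\langle S\rangle=s$. The total failure probability is therefore at most
$$2\Big(\sum_{s\ge1}2n^{-7s}\Big)^2\le n^{-10}.\qquad\square$$

### 2.1 Entropy and Motif Counts

The hubs absorb exactly the additive slack in Definition 3.

**Lemma 4.** *Let $X,Y$ be $\delta$-close. For all $f,g\in[0,1]^n$,*
$$f^\top Xg+L(\|f\|_1+\|g\|_1)\le e^\delta\big(f^\top Yg+L(\|f\|_1+\|g\|_1)\big).\tag{2}$$
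*Moreover, $\hom(F,X^+)\le e^{\delta e(F)}\hom(F,Y^+)$ for every graph $F$.*

*Proof.* Both sides of (2) are affine in each coordinate of $f$ and $g$, so it suffices to consider indicators of sets $S,T$. If either set is empty, (2) is immediate. Otherwise it follows from Definition 3, because $\langle S\rangle\le|S|$ and adding the same nonnegative amount to a numerator and denominator moves their ratio toward $1$.

Now replace $X^+$ by $Y^+$ on one edge $uv$ of $F$ at a time. Fix the images of all vertices other than $u$ and $v$. The edges avoiding both contribute a constant $\kappa\ge0$. Let $f(i)$ be the product of the weights of the edges at $u$, other than $uv$, when $u$ maps to $i$. Define $g$ similarly for $v$. Both functions equal $1$ on hubs. Regarding $f,g$ as vectors on $[n]$, the sum over the images of $u,v$ is
$$\kappa\big(f^\top Xg+L\|f\|_1+L\|g\|_1+L^2\big).$$
By (2), this is at most $e^\delta$ times the same expression with $Y$. Sum over the fixed images, and repeat for each edge. $\square$

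*Proof of Theorem 1.* Write $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy. The tower property gives $\mathbb EP_e=\mathbb EG_e$. The chain rules give
$$H(\mu)=\mathbb E\sum_eh(P_e),\qquad \mathrm{KL}(\mu\,\|\,\mathcal G(Q))=\mathbb E\sum_e\mathrm{kl}(P_e\|Q_e).$$
The two sums are $H(\mathcal G(P))$ and $\mathrm{KL}(\mathcal G(P)\|\mathcal G(Q))$, which proves part 1.

For part 2, apply Lemma 3 to $G$, and then to $G'$ with $P$ as initial information. On the resulting event, $G$ and $G'$ are $2\epsilon$-close, so Lemma 4 gives part 3. $\square$

*Proof of Corollary 2.* We always have $H(\mathcal G(P))\le n^2$. So the failure event of Lemma 3 contributes at most $n^{-8}$ to $\mathbb EH(\mathcal G(P))=H(\mu)$. Some outcome outside this event has the required entropy. $\square$

This entropy is not an artifact of labels. Let $H_{\rm iso}$ denote the entropy of the isomorphism class. A uniformly relabeled sample of $\mu$ has entropy $H_{\rm iso}(\mu)+\log n!-\mathbb E\log|\mathrm{Aut}(G)|$. Applying Corollary 2 to it gives
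$$H_{\rm iso}(\mathcal G(P))\ge H_{\rm iso}(\mu)-\mathbb E\log|\mathrm{Aut}(G)|-n^{-8}.$$

The value of $L$ in part 2 is optimal up to a constant.

**Theorem 5 (Tightness of Decoupling).** *Fix $\epsilon\le1/20$, and use $L=\lfloor\log n/(300\epsilon^2)\rfloor$ in Definition 3. For $\mu$ uniform on all graphs, any random $P$ with $\mathbb EH(\mathcal G(P))=H(\mu)$ is $\epsilon$-close to $G$ with probability $o(1)$.*

*Proof.* The entropy condition forces $P_e=1/2$ for all $e$. Fix $S$ of size $L$. We have $\mathrm{kl}(\frac12+5\epsilon\|\frac12)\le100\epsilon^2$. By Stirling's formula, each outside vertex independently has at least $(\frac12+5\epsilon)L$ neighbors in $S$ with probability at least $n^{-1/3-o(1)}$. With high probability there is a set $T$ of $L$ such vertices. The ratio in Definition 3 is then at least $(\frac52+5\epsilon)/\frac52=1+2\epsilon>e^\epsilon$. $\square$

### 2.2 Triangles, Cycles and the Clustering Coefficient

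In very sparse graphs, the terms of (1) with $F-U$ disconnected can be large. For 2-connected motifs, which include all cycles and cliques, we can avoid these terms and control the count at each vertex. Give $F$ a root, and let $\hom_i$ count the maps that send it to $i$. Write $\Delta(G)$ for the number of triangles and $\Delta_i(G)$ for the number containing $i$.

**Theorem 6 (Local Motif Counts).** *Let $G$ have $m$ edges and degrees $d_i$, and let $Y$ be $2\epsilon$-close to $G$. For every 2-connected $F$ on $k\ge3$ vertices,*
$$\sum_i|\hom_i(F,Y)-\hom_i(F,G)|=O_F(\epsilon)\Big(\hom(F,G)+L\sum_id_i^{k-2}+L^{k-2}(m+L)\Big).$$
*In particular, if $Y$ is a graph and $\Delta(G)\ge Lm>0$, then*
$$\sum_i|\Delta_i(Y)-\Delta_i(G)|=O(\epsilon)\,\Delta(G).$$
*For small $\epsilon$, the two global clustering coefficients then agree within a factor $1\pm O(\epsilon)$.*

*Proof.* By separating positive and negative differences, it suffices to compare the counts of maps whose root lands in a given set $R\subseteq[n]$. Let $Z$ be the entrywise maximum of $G$ and $Y$, and let $W=\max_v\hom(F-v,Z)$.

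Replace $G$ by $Y$ one edge at a time as in Lemma 4, now without hubs. The condition on the root is absorbed into $\kappa$, $f$ or $g$. Let $N_j$ be the count after $j$ replacements. Using (2) in both directions,
$$|f^\top Yg-f^\top Gg|=O(\epsilon)\big(f^\top Gg+L\|f\|_1+L\|g\|_1\big).$$
Summed over the fixed images, $\kappa\|f\|_1$ gives at most $\hom(F-v,Z)$, and $\kappa\|g\|_1$ gives at most $\hom(F-u,Z)$. Hence $|N_{j+1}-N_j|=O(\epsilon)(N_j+LW)$, and by induction
$$|N_{e(F)}-N_0|=O_F(\epsilon)\big(\hom(F,G)+LW\big).$$

To bound $W$, let $z_i$ be the row sums of $Z$, and let $J$ be a spanning tree of the connected graph $F-v$. Then
$$\hom(F-v,Z)\le\hom(J,Z)\le\sum_iz_i^{k-2}.$$
The last step is Sidorenko's tree inequality [19], whose proof we recall. Let $\phi$ be the stationary random walk on $Z$ indexed by $J$. Then
$$\hom(J,Z)=\Big(\sum_iz_i\Big)\,\mathbb E\prod_{u\in V(J)}z_{\phi(u)}^{\deg_J(u)-1}.$$
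Each $\phi(u)$ has law proportional to $z_i$, and the exponents sum to $k-3$. Hölder's inequality gives the bound.

Closeness gives $z_i=O(d_i+L)$ and $\sum_iz_i=O(m+L)$. Treating $d_i\ge L$ and $d_i<L$ separately,
$$\sum_iz_i^{k-2}=O_F\Big(\sum_id_i^{k-2}+L^{k-3}(m+L)\Big).$$
This proves the first claim.

If $\Delta(G)\ge Lm$, then $L\le m$ because $\Delta(G)\le m^2$. So $L(m+L)\le2\Delta(G)$, which gives the triangle bound. Finally, the degrees $y_i$ of $Y$ satisfy $|y_i-d_i|=O(\epsilon)(d_i+L)$. Therefore
$$\sum_i|y_i(y_i-1)-d_i(d_i-1)|=O(\epsilon)\Big(\sum_id_i^2+L(m+L)\Big).$$
Since $\sum_id_i(d_i-1)\ge6\Delta(G)$, the wedge count also changes by a factor $1\pm O(\epsilon)$. $\square$

### 2.3 Overlap

Let $Q=\mathbb EG$ be the matrix of marginals of $\mu$. The *total correlation* $TC(\mu)=\mathrm{KL}(\mu\|\mathcal G(Q))$ vanishes exactly for edge independent models. It is the only extra quantity needed to extend the theorem of [1].

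**Theorem 7 (Overlap Bound for All Models).** *Suppose that, with probability at least $1-\epsilon$, a sample of $\mu$ has at most $m$ edges, maximum degree at most $D$, and at least $\tau$ triangles. Put $M=Ov(\mu)V(\mu)+TC(\mu)/2$. For an absolute constant $C$,*
$$(1-C\epsilon)\,\tau\le\min\Big\{\frac{\sqrt2}{3}M^{3/2},\ \frac{(D+2L)M}{3}\Big\}+C\epsilon L(m+L).$$

*Proof.* We may assume $C\epsilon<1$ with $C$ large. Let $P$ be the decoupling. By part 1 of Theorem 1 and Pinsker's inequality,
$$\mathbb E\sum_eP_e^2=\sum_eQ_e^2+\mathbb E\sum_e(P_e-Q_e)^2\le M.$$
With probability at least $1-2\epsilon$, the sample has the stated properties and is $\epsilon$-close to $P$. Choose such an outcome with $\sum_eP_e^2\le M/(1-2\epsilon)$. Theorem 6 gives
$$(1-O(\epsilon))\,\tau\le\tfrac16\mathrm{tr}(P^3)+O(\epsilon L(m+L)).$$
As in [1], $\mathrm{tr}(P^3)\le\|P\|_2\|P\|_F^2$, where $\|P\|_F^2=2\sum_eP_e^2$. The spectral norm is at most $\|P\|_F$. It is also at most the largest row sum, which is at most $e^\epsilon(D+2L)$. $\square$

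Consider nearly regular graphs of degree $D\gg\log n$ with constant clustering coefficient, so that $\tau=\Theta(mD)$. Every model of such graphs must have constant overlap or $\Omega(1)$ total correlation per edge.

Both parts of $M$ are needed. Erdős–Rényi graphs show this for the first. For the second, a uniformly placed clique on $\lfloor\sqrt n\rfloor$ vertices has $\tau=\Theta(n^{3/2})$, $Ov\cdot V=O(1)$ and $TC=O(n\log n)$.

### 2.4 Large Deviations

Fix $Q$ with off-diagonal entries in $(0,1)$, and write $I(P)=\mathrm{KL}(\mathcal G(P)\|\mathcal G(Q))$. For a nonempty family $\mathcal A$ of graphs, let $\mathcal A^{\rm out}$ consist of the matrices that are $\epsilon$-close to some member. Let $\mathcal A^{\rm in}$ consist of the matrices $P$ such that every graph $\epsilon$-close to $P$ is a member.

**Theorem 8 (Mean-Field Approximation for All Events).** *For every $n\ge2$, $Q$ and $\mathcal A$,*
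$$(1-n^{-10})\inf_{\mathcal A^{\rm out}}I\ \le\ -\log\Pr_{\mathcal G(Q)}[\mathcal A]\ \le\ \frac{\inf_{\mathcal A^{\rm in}}I+\log2}{1-n^{-10}}.$$

*Proof.* Let $q=\Pr_{\mathcal G(Q)}[\mathcal A]$, and decouple $\mathcal G(Q)$ conditioned on $\mathcal A$. Theorem 1 gives $\mathbb EI(P)=\log(1/q)$, and Lemma 3 gives $\Pr[P\in\mathcal A^{\rm out}]\ge1-n^{-10}$. Since $I\ge0$, the left inequality follows.

If $P\in\mathcal A^{\rm in}$, then $a=\Pr_{\mathcal G(P)}[\mathcal A]\ge1-n^{-10}$ by Lemma 3. Data processing gives $I(P)\ge\mathrm{kl}(a\|q)\ge a\log(1/q)-\log2$. $\square$

To compare with [10], set $\rho_F(X)=\hom(F,X)/(n^{v(F)}p^{e(F)})$. Fix a finite set $\mathcal F$ of graphs of maximum degree at most $r$, closed under deleting vertices.

**Corollary 9.** *Let $np^r/\log n\to\infty$. If $X,Y$ are $\epsilon$-close for a sufficiently slowly vanishing $\epsilon$, and $\rho_F(X)=O(1)$ for all $F\in\mathcal F$, then $\rho_F(Y)=\rho_F(X)+o(1)$ for all $F\in\mathcal F$.*

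*Proof.* Choose $\epsilon\to0$ with $L=o(np^r)$. After normalizing, the term $U$ in (1) is at most $(L/np^r)^{|U|}\rho_{F-U}$. So hubs change the densities of $X$ by $o(1)$. By Lemma 4, the densities of $Y$ are bounded, so hubs change these by $o(1)$ too. A second application of Lemma 4 gives the claim. $\square$

Thus, when $np^r\gg\log n$, Corollary 2 and Theorem 8 apply to any bounded set of joint constraints on these densities, with an $o(1)$ change in the constraints. No monotonicity is required.

## 3 Where Dependence Helps

### 3.1 The Exact Price in Sparse Networks

Theorem 6 says little about edges that lie in only a few triangles. At subpolynomial degree, we can price these edges exactly. Let $t_e$ be the number of triangles of $G$ containing the edge $e$.

**Theorem 10 (Price of Independence).** *Let $\mu$ be supported on graphs with $m\ge n$ edges and maximum degree at most $D=n^{o(1)}$, and let $\epsilon\ge1/\log n$. There is a random $P$, coupled with $G\sim\mu$, such that*
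$$\mathbb E\,H(\mathcal G(P))\ge H(\mu)-\log n\cdot\mathbb E\sum_{e:\,t_e\ge1}\frac{2}{t_e+2}-o(m\log n),$$
*and the following hold with probability at least $1-n^{-10}$.*

1. *$P$ is $\epsilon$-close to $G$.*
2. *For every fixed connected $F$ whose edges all lie in triangles, a sample of $\mathcal G(P)$ contains every copy of $F$ in $G$, and $o(m)$ other copies in expectation.*

*Proof.* Let $K$ be the union of the triangles of $G$. We first bound $H(K)$ by encoding $K$, given an independent uniform order on the vertices.

Process the vertices in this order. For each $v$, write the number of its earlier neighbors in $K$, and then list them in order. Suppose a common neighbor $w$ of $u$ and $v$ precedes the listed vertex $u$. Then $w$ has already been listed and the edge $wu$ is known, so $u$ can be specified among $D^2$ options. Otherwise, spend $\log n$ nats on $u$. One flag distinguishes the two cases.

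An edge $e$ is expensive exactly when one of its endpoints comes first among those endpoints and their $t_e$ common neighbors. This has probability $2/(t_e+2)$. Hence
$$H(K)\le\log n\cdot\mathbb E\sum_{e:\,t_e\ge1}\frac2{t_e+2}+O(m\log(2D)).$$

Now reveal $K$ as initial information, and let $P^0$ be the resulting matrix of conditional probabilities. By the chain rule, $\mathbb EH(\mathcal G(P^0))=H(\mu)-H(K)$.

Put $\eta=(D+L)^{-a}$, where $a\to\infty$ slowly enough that $\log(1/\eta)=o(\log n)$. Obtain $P$ by replacing every entry $P^0_e\ge\eta$ with $G_e$. Since $h(x)\le x(1+\log(1/x))$ and $\mathbb E\sum_eP_e^0=m$, this loses at most $m(1+\log(1/\eta))=o(m\log n)$ in expected entropy. Lemma 3 gives part 1.

Every copy of $F$ in $G$ lies in $K$, where $P=1$. Any other copy uses a pair with $P_e<\eta$. Deleting the corresponding edge leaves $F$ connected, and on the event of part 1 the row sums of $P$ are $O(D+L)$. Summing along a spanning tree bounds the expected number of other copies by
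$$O_F\big(\eta\, n(D+L)^{v(F)-1}\big)=o(m).\qquad\square$$

For the converse, we show that nearly constant extension counts force an edge independent model to be nearly deterministic. Call a pair *light* if $P_e\le1/2$. Let $F'$ be obtained from $F$ by adding a vertex $z$. For a labeled copy $\phi$ of $F$, let $x(\phi)$ be the number of vertices that extend it to a copy of $F'$.

**Lemma 11.** *In $\mathcal G(P)$, for every $t$, the expected number of labeled copies of $F'$ with a light edge at $z$ is at most $2\,\mathbb E\sum_\phi(x(\phi)-t)^2$. Moreover, if $\ell$ is the expected number of light edges, then*
$$H(\mathcal G(P))\le2V+2\ell\log n+1.$$

*Proof.* Fix an injective placement $\phi$ of $F$. Then $x(\phi)$ is a sum of independent Bernoulli variables, and it is independent of whether $\phi$ is a copy. Let their means be $q_w$. An extension through a light pair has $q_w\le1/2$, and
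$$\sum_{w:\,q_w\le1/2}q_w\le2\,\mathrm{Var}\,x(\phi)\le2\,\mathbb E(x(\phi)-t)^2.$$
Multiply by the probability that $\phi$ is a copy, and sum over $\phi$.

For the entropy bound, at most $2V$ pairs are not light. By concavity, the light pairs contribute at most $\ell(1+\log(n^2/\ell))\le2\ell\log n+1$. $\square$

A *diamond* consists of two triangles sharing an edge.

**Theorem 12 (Tightness of the Price).** *Fix $t\ge1$. There is a model whose samples have $m=\Theta(n\log n)$ edges, maximum degree $O(\log n)$, and exactly $t$ triangles on every edge, with entropy at least*
$$\Big(\frac2{t+2}-o(1)\Big)m\log n.$$
*Every edge independent model whose expected numbers of edges, triangles and diamonds match these samples within $o(m)$ has entropy $o(m\log n)$.*

*Proof.* Put $k=t+2$, $s=n\lceil\log n\rceil$ and $m=s\binom k2$. Starting from the empty graph, add $s$ cliques of size $k$, one at a time. Each must use vertices of current degree at most $4m/n$ that are pairwise at distance at least $3$.

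At least $n/2$ vertices meet the degree condition, and balls of radius $2$ have size $O(\log^2n)$. So each step has at least $(n/3)^k/k!$ choices. Every triangle lies inside one of the cliques, and the final graph determines the set of cliques. The uniform distribution on the resulting graphs therefore has entropy at least
$$s\log\frac{(n/3)^k}{k!}-\log s!=(k-1-o(1))\,s\log n=\Big(\frac2k-o(1)\Big)m\log n.$$

Apply Lemma 11 with $F$ an edge and $F'$ a triangle. The identity
$$(x-t)^2=x(x-1)+(1-2t)x+t^2\tag{3}$$
expresses $\sum_\phi(x(\phi)-t)^2$ as a linear combination of diamond, triangle and edge counts. It vanishes in our model, so its expectation is $o(m)$ in any matching edge independent model.

An edge in no triangle contributes at least $1$ to this sum. Every other light edge appears at $z$ in some labeled triangle. Thus $\ell=o(m)$, and Lemma 11 gives the entropy bound. $\square$

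With $\epsilon=1/\log n$, the guarantees of Theorem 10 imply these matching conditions. So the constant $2/(t+2)$ cannot be lowered for any $t$.

### 3.2 Vertex Copying

The threshold $np^r\gg\log n$ of Corollary 9 cannot be lowered to a small constant, even if a constant fraction of the entropy may be lost.

**Theorem 13 (Tightness of the Density Threshold).** *Fix $r\ge3$ and $\lambda\in(0,1)$. Let $n$ be large and even, let $np^r=\lambda$, and put $m=n^2p/2$. There is a model with $(1+o(1))m$ expected edges and entropy $(\frac1{4r}+o(1))m\log n$ such that the following holds. Every edge independent model that matches its expected numbers of copies of*
$$K_2,\quad K_{1,2},\quad K_{1,r},\quad K_{2,r},\quad K_{3,r}$$
*within factors $1\pm\lambda$ has entropy $O_r(\lambda m\log n+m)$.*

*Proof.* Sample an Erdős–Rényi graph on $n/2$ vertices with edge probability $p$, and replace each vertex by two nonadjacent twins. The entropy is $\binom{n/2}2h(p)$, as claimed. With $d=np$, the expected number of labeled $j$-leaf stars is $(1+o(1))nd^j$ for each fixed $j$.

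Take $F=K_{1,r}$ and $F'=K_{2,r}$, so that $x(\phi)$ counts the other common neighbors of the leaves. One of these is the twin of the center. If the leaves occupy $j\ge r/2$ twin pairs, then $x(\phi)-1$ is twice a binomial variable with at most $n/2$ trials and success probability $p^j$.

For $j=r$, we get $\mathbb E(x-1)^2\le3\lambda$. For $j<r$, the expected contribution of all such stars to $\sum_\phi(x-1)^2$ is
$$O\big(nd^j(np^j)^2\big)=nd^r\cdot O\big(n^{2+j-r}p^{3j-r}\big).$$
The last factor is $O(np^{2r-3})=O(\lambda)$ for $j=r-1$, and $o(1)$ for smaller $j$. Hence
$$\mathbb E\sum_\phi(x(\phi)-1)^2=O_r(\lambda nd^r).\tag{4}$$

In particular, the expected counts of $K_{1,r}$, $K_{2,r}$ and $K_{3,r}$ are all $O_r(nd^r)$. By (3) with $t=1$, the bound (4) also holds in any matching edge independent model. Matching $K_2$ and $K_{1,2}$ similarly gives $\mathbb E\sum_i(d_i-d)^2=O(\lambda nd^2)$. So, in expectation, only $O(\lambda m)$ edges meet a vertex of degree at most $d/2$.

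Every other light edge is the first edge of at least $(d/3)^{r-1}$ labeled stars. A star with a light edge either has $x=0$, or is the star at $z$ in a copy of $F'$. By (4) and Lemma 11, the expected number of such stars is $O_r(\lambda nd^r)$. Thus $\ell=O_r(\lambda m)$, and Lemma 11 completes the proof. $\square$

## 4 Conclusion

Measured by entropy, edge independent models are as powerful as arbitrary models for reproducing degrees, cuts, and motifs whose vertices have many substitutes. Small cliques and copied vertices show that dependence has real value outside this range, and for triangles in sparse networks we have determined that value exactly.

Three limitations remain. At polynomial degrees, a factor of $\log n$ separates our positive and negative thresholds for motif counts. Our notion of closeness does not control shortest paths. Finally, decoupling uses a model's conditional probabilities, and it does not show how to learn them from a single network.
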